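\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\TBP}{\textsc{Timely Bin Packing}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ALG}{Thrifty\text{-}Greedy}

\title{Online Timely Bin Packing:\\ A Short Analysis of Thrifty-Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online \TBP{}, every item must be packed between its arrival and its deadline, all items of a bin are packed at the same moment, and the aim is to use few bins. Chiang, Hon, Huang, and Yang recently introduced the algorithm Thrifty-Greedy. They showed that its competitive ratio is exactly $2$ in general, $1$ when all sizes are equal, and $1.5$ when all sizes lie in $\{1/3,2/3\}$, where $1.5$ is the best possible for a deterministic algorithm. The three upper bounds have three different proofs, and the last one requires a long procedure that repeatedly rewrites the input.

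We derive all three bounds from one short lemma. A backward pass over the output groups the bins into blocks that, once some items are ignored, are disjoint in time. Each bound then follows by adding up the sizes in a single block. The analysis uses no input conversion, fractional relaxation, or exchange argument. It also shows that Thrifty-Greedy attains the optimal deterministic ratio of $1.5$ when all sizes are at most $1/3$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In classical \textsc{Bin Packing}, the easiest way to analyze an algorithm is to show that its bins are well filled, because no packing uses fewer bins than the total size of the items. In online \TBP{}, introduced by Khattar~\cite{khattar}, this is not enough. A deadline can force even an optimal packing to use an almost empty bin, just as one urgent parcel can force an almost empty truck to leave.

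In this paper, we show that the classical argument does suffice for the Thrifty-Greedy algorithm of Chiang, Hon, Huang, and Yang~\cite{chiang}, provided that it is applied separately to suitable periods of time. We begin with the model.

\subsection{Problem Definition}

An input $I$ is a finite sequence of items, indexed in order of arrival. An item $p$ has a size $s_p\in(0,1]$, an arrival time $a_p$, and a deadline $d_p\ge a_p$. Its \emph{interval} is $[a_p,d_p]$. We write $w(S)$ for the total size of a set $S$ of items.

A \emph{packing} partitions the items into bins and gives each bin $b$ a \emph{packing time} $t(b)$, subject to two conditions:
\begin{enumerate}
\item $w(b)\le 1$;
\item $t(b)\in[a_p,d_p]$ for every $p\in b$.
\end{enumerate}
In particular, items with disjoint intervals never share a bin.

An online algorithm chooses its bins of packing time $t$ irrevocably, knowing exactly the items with $a_p\le t$. Those among them that it has not yet packed are \emph{pending}. Let $\mathcal{A}(I)$ be the number of bins that an algorithm $\mathcal{A}$ uses on $I$, and let $\OPT(I)$ be the minimum over all packings. The algorithm is \emph{$c$-competitive} on a class of inputs if $\mathcal{A}(I)\le c\,\OPT(I)$ throughout the class, with no additive constant. Its \emph{competitive ratio} on the class is the least such $c$.

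\subsection{Prior Work}

Aminian~\cite{aminian} obtained a $2$-competitive algorithm, Discrete-Greedy, by rounding an optimal packing for the relaxation in which items may be split. Aminian also gave an optimal algorithm for items of equal size~\cite[Observation~4.5.1]{aminian}, and showed that every deterministic online algorithm has ratio at least $1.5$ on inputs with sizes in $\{1/3,2/3\}$~\cite[Theorem~4.5.12]{aminian}.

Chiang et al.~\cite[Theorems~2, 4, and~6]{chiang} then proposed $\ALG$ and determined its ratio in three settings. For equal sizes, where it coincides with Aminian's optimal algorithm, they use an exchange argument. For arbitrary sizes, they obtain the ratio $2$ by an induction that deletes two bins at a time and relies on the optimality of Aminian's fractional algorithm. For sizes in $\{1/3,2/3\}$, they obtain the ratio $1.5$ by repeatedly shrinking intervals and rerunning the algorithm. Shrinking an interval can change later bins, so this proof maintains four invariants and three sub-invariants, and compares the old and new runs over four time zones.

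\subsection{Our Contributions}

We give one short, self-contained analysis that yields all three theorems of~\cite{chiang}. It looks at a single run of the algorithm on the original input.

\paragraph{The block lemma.}
In Section~\ref{sec:algorithm}, we cut the output into \emph{blocks} and keep in each bin only the items that are due by the end of its block. Items kept in different blocks cannot share a bin in any packing. Within a block, the kept part of each bin except the last is too full to accept some item kept later in that block. This is all that our upper bounds use about the algorithm.

\paragraph{Restricted sizes.}
For equal sizes, the lemma says that all bins of a block except the last keep as many items as a bin can hold (Section~\ref{sec:uniform}). For sizes in $\{1/3,2/3\}$, it says that these bins keep a load of at least $2/3$ each, and that the last two bins together keep more than $1$ (Section~\ref{sec:thirds}). Aiming for a load of $2/3$ is the idea of~\cite{chiang}. What is new is that it can be done block by block, which removes the need for the input conversion of~\cite[Section~4]{chiang}. The same count also covers inputs with all sizes at most $1/3$.

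\paragraph{General inputs.}
In Section~\ref{sec:general}, we apply the lemma to the bins that have no item larger than $1/2$, and obtain the ratio $2$. We compare directly with $\OPT$. Thus we neither use nor reprove the intermediate comparison with the fractional optimum in~\cite[Lemma~3]{chiang}.

\subsection{Other Related Work}

Our backward pass adapts a standard argument for earliest-deadline-first scheduling: fix a deadline, ignore the jobs due later, and go back to the start of the resulting busy period. See, for example, Baruah, Rosier, and Howell~\cite{baruah}. Counting items larger than $1/2$ separately, and adding the loads of two bins, are familiar from classical bin packing~\cite{johnson}. The closest precursor of our lemma in~\cite{chiang} is Lemma~1 there, by which two bins of combined load at most $1$ are opened by items with disjoint intervals.

Offline, the problem amounts to partitioning a weighted interval graph into cliques of bounded weight. It was studied by Chen et al.~\cite{chen} and by Myung~\cite{myung}, and admits a $2$-approximation in general and an exact algorithm for equal weights; see~\cite[Section~1.4]{chiang} for a summary. Chiang, Hon, Iwama, and Yang~\cite{dispatch} study an online model in which items must be assigned to bins on arrival. They prove that Next-Fit and Any-Fit are $3$-competitive there by adding a bound from total size to a bound from disjoint intervals. We use the same two ingredients, but apply the first inside each of several disjoint periods.

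\section{The Algorithm and Its Blocks}
\label{sec:algorithm}

We first recall the algorithm of~\cite{chiang}.

\begin{quote}
\textbf{\textit{Thrifty-Greedy}:}
Keep the pending items sorted by deadline, earliest first, with ties resolved by index. At time $t$, while the first item of this list has deadline $t$, do the following.
\begin{enumerate}
\item Put the first item into a new bin $b$ with $t(b)=t$. This is the \emph{trigger item} of $b$.
\item Go once through the rest of the list, adding to $b$ each item that still fits and skipping the others. Then close $b$.
\end{enumerate}
\end{quote}

Fix an input $I$, and let $O$ be the sequence of bins in the order in which $\ALG$ closes them. Packing times are nondecreasing along $O$.

\begin{lemma}
\label{lem:blocks}
Let $O'$ be any subsequence of $O$. We can cut $O'$ into \emph{blocks} of consecutive bins, and choose a nonempty subset of each bin of $O'$, called its \emph{core}, such that:
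\begin{itemize}
\item[\textup{(P1)}] Core items from different blocks have disjoint intervals.
\item[\textup{(P2)}] If $c_1,\dots,c_r$ are the cores of a block, in order, then for every $i<r$ there is an item $q\in c_{i+1}\cup\dots\cup c_r$ with $w(c_i)+s_q>1$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $O'$ is nonempty. Start a block with the last bin of $O'$, and let $T$ be its packing time. Every bin $b$ placed in this block receives the core
\[
\{\,p\in b : d_p\le T\,\}.
\]
This set contains the trigger item of $b$, whose deadline is $t(b)\le T$. Grow the block backward by repeating the following step for as long as possible: if $b$ is the bin of $O'$ just before the block, and some core item $q$ of the block has $a_q\le t(b)$, add $b$ to the block.

In such a step, $q$ has arrived by time $t(b)$ but lies in a later bin, so it was skipped when $b$ was filled. At that moment, all items in $b$ had deadlines at most $d_q\le T$, so they all belong to the core of $b$. Hence $q$ does not fit with this core, which proves (P2) for the block.

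If the block exhausts $O'$, we are done. Otherwise, let $b$ be the bin of $O'$ just before it. Every core item of the block arrives strictly after $t(b)$. Repeat the construction on the remaining bins, now with $T=t(b)$. Since $T$ never increases, every core item chosen from now on has deadline at most $t(b)$. This proves (P1).
\end{proof}

\section{Performance Analysis}
\label{sec:analysis}

Fix an optimal packing $O^*$ of $I$. Given blocks as in Lemma~\ref{lem:blocks}, we say that a bin of $O^*$ \emph{serves} a block if it contains a core item of that block. By (P1),
\begin{equation}
\label{eq:serve}
\text{each bin of $O^*$ serves at most one block.}
\end{equation}
We can therefore treat one block at a time. Throughout this section, $c_1,\dots,c_r$ are the cores of the block under consideration, and $r^*\ge1$ is the number of bins that serve it. These $r^*$ bins together contain $c_1\cup\dots\cup c_r$.

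We start with the two restricted settings, in which we simply take $O'=O$.

\subsection{Uniform-Size Items}
\label{sec:uniform}

Suppose that all items have size $s$, so that a bin holds up to $k=\lfloor 1/s\rfloor$ items. Apply Lemma~\ref{lem:blocks} to $O$. By (P2), each of $c_1,\dots,c_{r-1}$ has $k$ items. As $c_r$ is nonempty, $kr^*>k(r-1)$, and so $r\le r^*$. Summing over the blocks and using~\eqref{eq:serve}, we get $\ALG(I)\le\OPT(I)$. We have proved the first result.

\begin{theorem}[{\cite[Theorem~2]{chiang}}]
\label{thm:uniform}
If all items of $I$ have equal size, then $\ALG(I)=\OPT(I)$.
\end{theorem}

\subsection{Items of Sizes in \texorpdfstring{$\{1/3,2/3\}$}{\{1/3, 2/3\}}}
\label{sec:thirds}

Here only the last core of a block can have load below $2/3$, and we count it together with its predecessor, if it has one.

\begin{theorem}[{\cite[Theorem~6]{chiang}}]
\label{thm:thirds}
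On inputs with all sizes in $\{1/3,2/3\}$, $\ALG$ is $1.5$-competitive, and no deterministic online algorithm has a smaller ratio.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:blocks} to $O$. By~\eqref{eq:serve}, the upper bound follows if every block satisfies $2r\le 3r^*$. This is clear for $r=1$, so let $r\ge2$.

For $i<r$, (P2) gives $w(c_i)>1/3$, and hence $w(c_i)\ge 2/3$. For $i=r-1$, the item $q$ in (P2) lies in $c_r$, so $w(c_{r-1})+w(c_r)>1$. Therefore
\[
r^*\ \ge\ \sum_{i=1}^{r}w(c_i)\ >\ \frac23\,(r-2)+1\ =\ \frac{2r-1}{3}.
\]
Since $3r^*$ is an integer, $3r^*\ge 2r$.

The lower bound is due to Aminian~\cite[Theorem~4.5.12]{aminian}. It is also the case $k=3$ of Lemma~\ref{lem:lower}, proved in Appendix~\ref{app:lower}.
\end{proof}

\begin{remark}
\label{rem:small}
The restriction on sizes was used only to get $w(c_i)\ge 2/3$ for $i<r$. This also follows from (P2) when all sizes lie in $(0,1/3]$, so $\ALG$ is $1.5$-competitive on that class too. By Lemma~\ref{lem:lower} with $k=6$, no deterministic online algorithm does better there.
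\end{remark}

\subsection{General Inputs}
\label{sec:general}

Call an item \emph{big} if its size exceeds $1/2$. Property (P2) says little when $q$ is big, so we set aside the bins with big items before forming the blocks.

\begin{lemma}
\label{lem:general}
Every input $I$ satisfies $\ALG(I)\le 2\,\OPT(I)$.
\end{lemma}

\begin{proof}
Let $L$ be the number of big items. In any packing, exactly $L$ bins contain a big item. Give each bin of $O^*$ one token if it contains a big item, and two tokens otherwise. There are $2\,\OPT(I)-L$ tokens in all. In a bin with $h$ tokens, the items that are not big have total size at most $h/2$.

Apply Lemma~\ref{lem:blocks} to the $\ALG(I)-L$ bins of $O$ that contain no big item. Consider a block, and let $H$ be the number of tokens on the bins that serve it. No core item is big, so (P2) gives $w(c_i)>1/2$ for $i<r$. As $c_r$ is nonempty,
\[
\frac H2\ \ge\ \sum_{i=1}^{r}w(c_i)\ >\ \frac{r-1}{2}.
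\]
Since $H$ is an integer, $r\le H$. Summing over the blocks and using~\eqref{eq:serve}, we obtain
\[
\ALG(I)-L\ \le\ 2\,\OPT(I)-L. \qedhere
\]
\end{proof}

For tightness, we use the example of~\cite[Section~3.2]{chiang}. Let $N\ge3$, and take $N$ big items of size $1-1/N$ with interval $[0,N+1]$. For $j=1,\dots,N$, add two items $u_j$ and $v_j$ of size $1/N$, with intervals $[j,j]$ and $[j,N]$, respectively. At time $j$, $\ALG$ packs $u_j$ with $v_j$, after which no big item fits. The big items later need one bin each, for a total of $2N$ bins. However, $N+1$ bins suffice: pack $u_j$ with a big item at time $j$, and pack $v_1,\dots,v_N$ together at time $N$. Since $2N/(N+1)\to2$, this completes the proof of the last result.

\begin{theorem}[{\cite[Theorem~4]{chiang}}]
\label{thm:general}
On inputs with arbitrary sizes in $(0,1]$, the competitive ratio of $\ALG$ is exactly $2$.
\end{theorem}

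\section{Conclusion}

We have shown that the three guarantees of~\cite{chiang} for $\ALG$ follow from one decomposition of its output. We end with two questions.
\begin{itemize}
\item For arbitrary sizes, can a deterministic online algorithm have a ratio below $2$? Our analysis leaves the gap between $1.5$ and $2$ noted in~\cite{chiang} unchanged.
\item What is the ratio of $\ALG$ when all sizes are at most $\sigma$, for $1/3<\sigma<1$? It is $1.5$ for $\sigma=1/3$ by Remark~\ref{rem:small}, and $2$ for $\sigma=1$ by Theorem~\ref{thm:general}.
\end{itemize}

\section*{AI Methodology}

The analysis and the text of this paper were produced by Claude, an AI model.

\appendix

\section{Lower Bound for Deterministic Algorithms}
\label{app:lower}

To keep the paper self-contained, we prove Aminian's lower bound of $1.5$~\cite[Theorem~4.5.12]{aminian}. We include a parameter $k$ so that it also covers Remark~\ref{rem:small}.

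\begin{lemma}
\label{lem:lower}
Let $k\ge3$ be an integer. For every deterministic online algorithm $\mathcal{A}$, there is an input $I$ with sizes in $\{1/k,2/k\}$ such that $\mathcal{A}(I)\ge3$ and $\OPT(I)\le2$.
\end{lemma}

\begin{proof}
At time $0$, release a set $P$ of $k-2$ items of size $1/k$ with deadline $0$, an item $u$ of size $1/k$ with deadline $1$, and an item $v$ of size $2/k$ with deadline $2$. The algorithm must close at least one bin at time $0$. We continue in one of two ways.
\begin{itemize}
\item Suppose that $\mathcal{A}$ closes exactly one bin at time $0$, and that this bin contains $v$. The bin is then filled by $P\cup\{v\}$, so $u$ needs a second bin by time $1$. Release an item $z$ of size $1/k$ with interval $[2,2]$, which needs a third. Offline, pack $P\cup\{u\}$ at time $0$ and $\{v,z\}$ at time $2$.

\item Otherwise, release a set $Q$ of $k-1$ items of size $1/k$ with interval $[1,1]$. If $\mathcal{A}$ closed at least two bins at time $0$, then $Q$ needs a further one. If it closed only one, then $v$ is still pending after time $0$, and $w(Q\cup\{v\})>1$ forces two more. Offline, pack $P\cup\{v\}$ at time $0$ and $Q\cup\{u\}$ at time $1$. \qedhere
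\end{itemize}
\end{proof}

\end{document}
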